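# Optimal Consensus Time of Heterogeneous Compounded-Order Multi-Agent Systems with Delays under a Common Linear Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that agents of different integer or fractional orders all apply the same linear time-invariant filter to their relative measurements. The orders are unknown elements of a compact set $\mathcal A\subset(0,\infty)$. The constant input delays are unknown elements of $[0,\bar\tau]$, where $\bar\tau>0$. The topology is fixed and has weighted degrees at most one. We prove that the best worst-case consensus time is $N^{E_\theta(\mathcal A)+o(1)}$, with an explicit exponent. Here $\theta=1$ refers to rooted digraphs with hitting times at most $N$, and $\theta=2$ to connected undirected graphs with hitting times at most $N^2$. For the orders $\{\alpha,1\}$ with $0<\alpha\le1$, the exponent is $1+(1-\alpha)/\theta$. For an interval of orders of length $W$, it is $e^{W/\theta}$. The lower bound holds on a known ring of $N$ agents, for filters of any degree. Any larger exponent is achieved by a filter that depends on $N$ and has $O(\ln N)$ states. This filter works for every mixture of the allowed orders and delays, and also removes the disagreement caused by constant disturbances.

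## 1. Introduction

Fractional derivatives are a standard description of processes with memory, such as viscoelastic motion and dielectric relaxation [1]. The order of such a model is usually fitted to data. It is therefore uncertain, and it can differ between devices that have to cooperate.

Consensus is the basic form of such cooperation. Delay bounds for first-order agents were given by Olfati-Saber and Murray [2], and fractional-order agents were studied by Cao, Li, Ren and Chen [3]. Yang, Guo, Zhu and Cao [4] considered compounded-order systems, in which delayed agents of orders $1$ and $\alpha\le1$ use one common proportional protocol. They studied how the delay restricts the gain, and proposed robust stability as the next problem. Their model raises a more basic question. If one protocol has to serve agents of all the admissible orders, how fast can it be?

The closest results known to us do not answer this question.

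- For first-order discrete-time agents, Olshevsky [5] obtained a convergence time linear in the number of agents on every connected undirected graph.
- Tegling, Bamieh and Sandberg [6] showed that fixed relative-state gains lose stability as the network grows. This happens for order at least three when the algebraic connectivity tends to zero, and for order two on directed rings.
- The compositional protocols of [7] are built for a given common order. The scale-free protocols of [8] first homogenize the agents by individual compensators.
- Hoagg and Bernstein [9] stabilize a single delay-free plant of unknown integer relative degree by high gain.

In this paper we determine the exponent of the optimal worst-case consensus time for every compact set of orders. The optimum is taken over common linear time-invariant filters of the relative measurement, on fixed topologies with bounded uncertain input delays. A known order always gives the exponent one. Uncertainty about the order raises the exponent by a compounding rule. For example, if the orders fill an interval of length $W$, the optimal time over connected undirected $n$-node graphs with Metropolis weights is
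$$n^{\,e^{W/2}+o(1)}.$$

Several classical ideas enter the proof. The use of the Schwarz–Pick lemma to bound the slope of a loop gain follows Tannenbaum's treatment of gain uncertainty [10]. Realizing fractional slopes by real poles and zeros is the idea of Oustaloup's approximation [11]. Frequency-wise sector tests for heterogeneous networks appear in [12]. The main difficulty here is that agents with very large loop gain may have arbitrary phase, so they fail these tests. We control them through hitting times.

Section 2 recalls fractional calculus and proves a realization lemma. Section 3 formulates the problem. Section 4 contains the main theorem, its proof and its corollaries. Section 5 gives examples, and Section 6 concludes.

## 2. Fractional calculus

We use the Caputo derivative with lower terminal $0$ [1]. For $\alpha>0$, the equation $x^{(\alpha)}=u$ means
$$x(t)=\sum_{0\le k<\alpha}x^{(k)}(0)\frac{t^k}{k!}+\frac1{\Gamma(\alpha)}\int_0^t(t-t')^{\alpha-1}u(t')\,dt'.$$
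The Laplace transform of the integral term is $s^{-\alpha}\hat u(s)$. Powers are principal, $j$ is the imaginary unit, and $\mathbb C_+=\{\operatorname{Re}s>0\}$.

The first lemma realizes, by a small rational filter, a fractional operator whose order changes slowly with the frequency.

**Lemma 1.** Let $\Psi:\mathbb R\to\mathbb R$ be smooth, constant near $-\infty$, and affine with integer slope near $+\infty$. Let $\eta>0$. For all large $N$ there is a proper real rational function $K$ of degree $O(\ln N)$, with all zeros and poles in $(-\infty,0]$, such that
$$\big|\ln K(N^{-\xi}e^{jy})-\Psi(\xi)\ln N+jy\Psi'(\xi)\big|\le\eta/2\qquad(\xi\in\mathbb R,\ |y|\le3\pi/4).\tag{1}$$
Here $\ln K$ is the holomorphic branch that is real on $(0,\infty)$.

**Proof.** Put $\Lambda=\ln N$ and $\psi(t)=\Lambda\Psi(t/\Lambda)$. Outside an interval of length $O(\Lambda)$, $\psi$ is affine with integer slope on each side. Divide this interval into cells of a small fixed length $h$. On each cell, replace the chord of $\psi$ by two segments whose slopes are the integers adjacent to the slope of the chord. This gives a function
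$$\phi(t)=c+\sum_lm_l(t-t_l)_+,\qquad m_l\in\mathbb Z,\qquad\sum_l|m_l|=O(\Lambda),\qquad\|\phi-\psi\|_\infty=O(h).$$
Define $K(s)=e^c\prod_l(1+e^{-t_l}/s)^{m_l}$.

Let $k(z)=1/(4\cosh^2(z/2))$, which is the second derivative of $\ln(1+e^z)$. In the strip $|\operatorname{Im}z|\le3\pi/4$ we have $|k(z)|\le Ce^{-|\operatorname{Re}z|}$ and
$$\int_{\mathbb R}(c_0+c_1t)k(z-t)\,dt=c_0+c_1z,\qquad\int_{\mathbb R}(t-t_l)_+k(z-t)\,dt=\ln(1+e^{z-t_l}).$$
Hence $\ln K(e^{-z})=\int\phi(t)k(z-t)\,dt$.

Take $z=\xi\Lambda-jy$. The function $\phi$ differs from the tangent line of $\psi$ at $\xi\Lambda$ by at most $O(h)+\|\Psi''\|_\infty(t-\xi\Lambda)^2/(2\Lambda)$. The left side of (1) is therefore $O(h+1/\Lambda)$, uniformly in $\xi$ and $y$. Choose $h$ small and then $N$ large. ∎

## 3. Problem statement

Consider $n\ge2$ agents on a fixed weighted digraph, with $a_{ik}\ge0$, $a_{ii}=0$ and $d_i=\sum_ka_{ik}\le1$. The Laplacian is given by $(Lv)_i=\sum_ka_{ik}(v_i-v_k)$. For $v\in\mathbb C^n$ write $\operatorname{osc}v=\max_{i,k}|v_i-v_k|$.

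A globally reachable node is called a *root*, and we assume that one exists. The Markov chain with generator $-L$ then has a unique stationary distribution $\mu$, which is supported on the roots. Let $h_{ik}$ be its mean hitting time from $i$ to $k$, and put
$$H(L)=\max\{h_{ik}:\ i\text{ a node},\ k\text{ a root}\}.$$
For an integer $N\ge3$, define two classes of networks:

- $\mathcal L_1(N)$ consists of all such Laplacians with $H(L)\le N$.
- $\mathcal L_2(N)$ consists of the symmetric ones with $H(L)\le N^2$.

The class $\mathcal L_\theta(N)$ contains a ring $L_{\theta,N}$ of $N$ agents. Its weights are $a_{i,i+1}=1$ for $\theta=1$ and $a_{i,i\pm1}=1/2$ for $\theta=2$. Its nonzero eigenvalues $\lambda_1,\dots,\lambda_{N-1}$ satisfy
$$\frac1{\lambda_k}=\frac12+\frac j2\cot\frac{\pi k}N\quad(\theta=1),\qquad\frac1{\lambda_k}=\frac1{2\sin^2(\pi k/N)}\quad(\theta=2).\tag{2}$$

We need the following standard consequences of a bound on hitting times.

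**Lemma 2.** Let $L\in\mathcal L_\theta(N)$, let $H=N^\theta$, and let $k$ be a root.

1. $\mu_k\ge1/(2H)$.
2. For real $v$ and every $i$, $v_i-v_k\le H\max_l(Lv)_l$. For complex $v$, $\operatorname{osc}v\le2H\|Lv\|_\infty$.
3. If $i$ is also a root, then $|v_i-v_k|\le2H\sum_l\mu_l|(Lv)_l|$.
4. If $L$ is symmetric, then $(\operatorname{osc}v)^2\le2Hv^*Lv/n$.

**Proof.** Let $G$ be the inverse of the matrix obtained by deleting row and column $k$ of $L$. Its entry $G_{il}\ge0$ is the mean time spent at $l$ before reaching $k$, starting from $i$. Thus
$$v_i-v_k=\sum_{l\ne k}G_{il}(Lv)_l,\qquad\sum_{l\ne k}G_{il}=h_{ik}.$$
Since $\mu^TL=0$, we have $\max_l(Lv)_l\ge0$ for real $v$. This proves 2.

A chain started at a root visits only roots. For a root $l\ne k$, the occupation-time identity [13, Chapter 2] gives
$$G_{il}\le G_{ll}=\mu_l(h_{lk}+h_{kl})\le2H\mu_l.$$
This proves 3. Since $G_{ll}\ge1/d_l\ge1$, it also proves 1, which is trivial when there is only one root. In the symmetric case, the Cauchy–Schwarz inequality gives $|v_l-v_k|^2\le G_{ll}\,v^*Lv$, and $\mu_l=1/n$. This proves 4. ∎

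Fix a nonempty compact set $\mathcal A\subset(0,\infty)$ and a number $\bar\tau>0$. The agents obey
$$x_i^{(\alpha_i)}(t)=u_i(t-\tau_i)+w_i,\qquad\alpha_i\in\mathcal A,\quad\tau_i\in[0,\bar\tau],\tag{3}$$
where the $w_i$ are constant disturbances and $u_i(t)=0$ for $t<0$. A *protocol* is a proper real rational function $K$, not necessarily stable. Every agent runs a copy of it from zero internal state:
$$\hat u_i(s)=-K(s)\sum_ka_{ik}\big[\hat x_i(s)-\hat x_k(s)\big].\tag{4}$$
The system of [4] is the case $\mathcal A=\{\alpha,1\}$ with $w=0$ and constant $K$.

Equations (3) and (4) form a linear Volterra system, which has a unique continuous solution of at most exponential growth. Put
$$P_{\alpha,\tau}(s)=K(s)s^{-\alpha}e^{-s\tau},\qquad z_i(s)=1/P_{\alpha_i,\tau_i}(s),\qquad Z=\operatorname{diag}(z_i).$$
For large $\operatorname{Re}s$,
$$\hat x=S\hat f,\qquad S=(Z+L)^{-1}Z,\qquad\hat f_i(s)=\sum_{0\le k<\alpha_i}\frac{x_i^{(k)}(0)}{s^{k+1}}+\frac{w_i}{s^{1+\alpha_i}}.\tag{5}$$

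A solution *starts from rest* if $w=0$ and $x_i^{(k)}(0)=0$ for $1\le k<\alpha_i$. The *consensus time* $T(K,L)\in[0,\infty]$ is the least $T$ such that
$$\operatorname{osc}x(t)\le\tfrac12\operatorname{osc}x(0)\qquad(t\ge T)$$
for all orders and delays allowed in (3) and all solutions starting from rest. The optimal worst-case consensus time is
$$T_\theta(N)=\inf_K\ \sup_{L\in\mathcal L_\theta(N)}T(K,L).$$
Thus the designer knows $\mathcal A$, $\bar\tau$, $\theta$ and $N$, but not the graph or the individual orders and delays.

## 4. Optimal consensus time for compounded-order multi-agent systems with delays

For a finite set $\mathcal F=\{\beta_0>\beta_1>\dots>\beta_\nu\}$ with gaps $\gamma_k=\beta_{k-1}-\beta_k$, define
$$\zeta_0=1,\qquad\zeta_k=\zeta_{k-1}+\min\Big\{1,\frac{\gamma_k\zeta_{k-1}}\theta\Big\}.\tag{6}$$
Let $E_\theta(\mathcal A)$ be the supremum of $\zeta_\nu$ over all nonempty finite $\mathcal F\subset\mathcal A$. With $W=\max\mathcal A-\min\mathcal A$, we have
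$$1\le\zeta_\nu\le\prod_k(1+\gamma_k/\theta)\le e^{W/\theta}.\tag{7}$$

**Theorem 1.** Let $\mathcal A\subset(0,\infty)$ be nonempty and compact, let $\bar\tau>0$, and let $\theta\in\{1,2\}$. Put $E=E_\theta(\mathcal A)$. For the system (3), (4),
$$\lim_{N\to\infty}\frac{\ln T_\theta(N)}{\ln N}=E.$$
More precisely, for any $\epsilon>0$ and $b>0$, the following statements hold for all large $N$.

(i) Every protocol satisfies $T(K,L_{\theta,N})\ge N^{E-\epsilon}$.

(ii) There is a protocol of degree $O(\ln N)$ such that
$$\operatorname{osc}x(t)\le R\,t^{-b}\qquad(t\ge N^{E+\epsilon})$$
for every $L\in\mathcal L_\theta(N)$, all orders and delays allowed in (3), all initial data of the agents and all constant disturbances. Here $R$ is the largest of the numbers $\operatorname{osc}x(0)$, $|w_i|$ and $|x_i^{(k)}(0)|$ with $1\le k<\alpha_i$.

The limit follows from (i) and (ii). The mechanism is as follows. As the frequency decreases, the loop gain of each order must rise from $1$ to $N^\theta$. Stability limits its logarithmic slope in this range to $\theta$. The highest order crosses the range first, and meanwhile the lower orders fall behind in proportion to the logarithmic frequency range already used. Recursion (6) adds up these losses.

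### 4.1. The lower bound

**Lemma 3.** Let $0<\delta<1/3$, and let $N$ be sufficiently large in terms of $\delta$. If $P$ is meromorphic on $\mathbb C_+$ and omits all the values $-1/\lambda_k$ from (2), then
$$(\operatorname{Re}s)\Big|\frac{P'(s)}{P(s)}\Big|\le\theta+\delta\qquad\text{whenever}\qquad N^\delta\le|P(s)|\le N^{\theta-\delta}.$$

**Proof.** Suppose that $P_N$ and $s_N$ violate the claim along a sequence $N\to\infty$. Put $M_N=|P_N(s_N)|$ and
$$f_N(z)=P_N(z\operatorname{Re}s_N+j\operatorname{Im}s_N)/M_N,\qquad z\in\mathbb C_+.$$
Then $|f_N(1)|=1$ and $|f_N'(1)|>\theta+\delta$.

Let $\Gamma=j\mathbb R\setminus\{0\}$ if $\theta=1$, and $\Gamma=(-\infty,0)$ if $\theta=2$. We have $M_N\to\infty$ and $M_N/N^\theta\to0$. Taking $k$ or $N-k$ of order $NM_N^{-1/\theta}$ in (2) shows that every point of $\Gamma$ is a limit of values omitted by $f_N$.

In particular, the $f_N$ omit three values with distinct limits. By Montel's theorem, a subsequence converges locally uniformly in the spherical metric to a meromorphic function $f$ with $|f(1)|=1$ and $|f'(1)|\ge\theta+\delta$. By Hurwitz's theorem $f$ omits $\Gamma$. Being an open map, it also omits $0$ and $\infty$.

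If $\theta=1$, one of the functions $g=\pm f$ maps $\mathbb C_+$ into itself. If $\theta=2$, the function $g=\sqrt f$ does so. The Schwarz–Pick lemma gives $|g'(1)|\le\operatorname{Re}g(1)\le1$. Hence $|f'(1)|\le\theta$, a contradiction. ∎

**Proof of Theorem 1(i).** Fix a finite $\mathcal F\subset\mathcal A$ and $\sigma\in(0,1)$, and put $T=N^{\sigma\zeta_\nu}$. It suffices to exclude a sequence $N\to\infty$ of protocols with $T(K,L_{\theta,N})\le T$. Suppose that such a sequence exists.

*Step 1: omitted values.* Give all agents the same order $\alpha$ and delay $\tau$. Let $v$ be an eigenvector for $\lambda_k$. The complex solution starting from rest at $v$ is $r(t)v$, where
$$\hat r(s)=\frac1{s\,(1+\lambda_kP_{\alpha,\tau}(s))}.$$
Apply the definition of consensus time to the real solutions $\operatorname{Re}(c\,r(t)v)$ and maximize over $|c|=1$. This gives
$$|r(t)|\le1/2\qquad(t\ge T).\tag{8}$$
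Thus $r$ is bounded and $\hat r$ is holomorphic on $\mathbb C_+$. Consequently every $P_{\alpha,\tau}$ satisfies the hypothesis of Lemma 3.

Write $[x]=\min\{\theta,\max\{0,x\}\}$. Integrate Lemma 3 and let $\delta$ tend to zero. If $s$ and $s'$ are joined by a path in $\mathbb C_+$ with $\ell=\int|ds|/\operatorname{Re}s=O(\ln N)$, we obtain
$$\Big|\big[\log_N|P_{\alpha,0}(s)|\big]-\big[\log_N|P_{\alpha,0}(s')|\big]\Big|\le\frac{\theta\ell}{\ln N}+o(1).\tag{9}$$

*Step 2: the delays limit the gain.* Let $s_0=\max\{1,7/\bar\tau\}$. We claim that
$$|P_{\alpha,0}(s_0)|\le N^{o(1)}.\tag{10}$$
Fix $\delta\in(0,1/3)$ and suppose that $|P_{\alpha,0}(s_0)|\ge N^{2\delta}$. Since $P_{\alpha,0}(+\infty)=0$, there is a real $s\ge s_0$ with $|P_{\alpha,0}(s)|=N^{2\delta}$. Take $\tau=7/s\le\bar\tau$. For large $N$, Lemma 3 applies at $s$ to both $P_{\alpha,0}$ and $P_{\alpha,\tau}$. But their values of $sP'/P$ differ by $7>2(\theta+\delta)$. This proves (10).

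*Step 3: compounding.* Put $g_k(\xi)=\log_N|P_{\beta_k,0}(s_0N^{-\xi})|$. Then $g_k(\xi)=g_{k-1}(\xi)-\gamma_k\xi+o(1)$. We prove by induction that
$$g_k(\sigma\zeta_k)\le\sigma\theta+o(1).\tag{11}$$
Since $\sigma<1$, it is enough to prove this for $[g_k]$. The case $k=0$ follows from (9) and (10). If (11) holds for $k-1$, then
$$[g_k(\sigma\zeta_{k-1})]\le\sigma(\theta-\gamma_k\zeta_{k-1})_++o(1).$$
By (6) and (9), moving to $\sigma\zeta_k$ adds at most $\sigma\min\{\theta,\gamma_k\zeta_{k-1}\}+o(1)$. The sum is $\sigma\theta+o(1)$, which proves (11).

Write $P=P_{\beta_\nu,0}$ and $\omega_N=N^{(1-\sigma)/4}$. For $|\omega|\le\omega_N$, consider the polygonal path through
$$s_0/T,\qquad\omega_N/T,\qquad(\omega_N+j\omega)/T,\qquad(1+j\omega)/T.$$
It has $\ell\le\frac{1-\sigma}2\ln N+O(1)$. By (9) and (11), $|P|\le N^{\theta(1+\sigma)/2+o(1)}$ at its endpoint. Since $|\lambda_1|=O(N^{-\theta})$,
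$$\sup_{|\omega|\le\omega_N}\big|\lambda_1P\big((1+j\omega)/T\big)\big|\longrightarrow0.\tag{12}$$

*Step 4: return to the time domain.* No bound on the transient before time $T$ has been assumed. We compensate for this by averaging over the delay.

Let $r_\tau$ be the response of Step 1 for the eigenvalue $\lambda_1$, the order $\beta_\nu$ and the delay $\tau$. For fixed $N$ it is bounded uniformly in $\tau$, by the Volterra equation on $[0,T]$ and by (8) afterwards. Fix a smooth probability density $\rho$ with compact support in $(0,\bar\tau)$. The function $\bar r=\int\rho(\tau)r_\tau\,d\tau$ satisfies (8), and its transform is $\Sigma(s)/s$, where
$$\Sigma(s)=\int_0^{\bar\tau}\frac{\rho(\tau)\,d\tau}{1+\lambda_1P(s)e^{-s\tau}}.$$
We claim that, with $C$ depending only on $\rho$ and $\bar\tau$,
$$|\Sigma(s)|\le C(|s|+|s|^{-1})\qquad(s\in\mathbb C_+).\tag{13}$$

By continuity we may assume $-\lambda_1P(s)=e^a$ for some $a\in\mathbb C$. The function $1/(1-e^{-z})$ has simple poles of residue one at $2\pi j\mathbb Z$. After subtracting the principal part at any pole within distance one of $z$, it is bounded on $\mathbb C$. Only $O(1+|s|)$ poles lie within distance one of the segment $\{s\tau-a:0\le\tau\le\bar\tau\}$. Hence
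$$\frac1{1+\lambda_1P(s)e^{-s\tau}}=\sum_l\frac1{s(\tau-c_l)}+O(1+|s|),$$
with $O(1+|s|)$ terms. By Step 1, $c_l\notin[0,\bar\tau]$.

The integral $\int\rho(\tau)(\tau-c)^{-1}d\tau$ is bounded uniformly in $c\notin[0,\bar\tau]$. This is clear for $|c|\ge2\bar\tau$, and otherwise it follows by writing the integral as $-\int\rho'(\tau)\ln(\tau-c)\,d\tau$. This proves (13).

Finally, fix a smooth probability density $\chi$ with compact support in $(1,2)$, and put $\tilde\chi(\omega)=\int\chi(t)e^{(1+j\omega)t}dt$. Parseval's identity gives
$$\int\chi(t)\big(\bar r(Tt)-1\big)dt=\frac1{2\pi}\int_{\mathbb R}\frac{\Sigma((1+j\omega)/T)-1}{1+j\omega}\,\tilde\chi(\omega)\,d\omega.$$
By (8), the left side has modulus at least $1/2$. On the right, the part $|\omega|\le\omega_N$ tends to zero by (12). The remaining part tends to zero by (13), because $T$ is a fixed power of $\omega_N$ and $\tilde\chi$ decays faster than every power. This contradiction proves (i). ∎

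### 4.2. A resolvent bound for mixed populations

The next lemma allows agents with very small or very large loop gain to lie outside the usual stability sector.

**Lemma 4.** For every $\eta\in(0,1/2)$ there is $\kappa\in(0,1)$ with the following property. Let $L\in\mathcal L_\theta(N)$ and $H=N^\theta$. Let $Z=\operatorname{diag}(z_i)$ have nonzero complex entries, and put $m=\sum_i\mu_i|z_i|$. Call $i$ *small* if $|z_i|\le\kappa^2/H$, *large* if $|z_i|\ge1/\kappa$, and *medium* otherwise. Assume:

(a) There is $\varphi$ with $|\varphi|\le\pi/2-\eta$, and with $\varphi=0$ if $\theta=1$, such that $|\arg(e^{-j\varphi}z_i)|\le\pi/2-\eta$ for all medium $i$.

(b) If $m\le1/H$, then $|\sum_i\mu_iz_i|\ge\eta m$.

Then $Z+L$ is invertible and $\|(Z+L)^{-1}Z\|_\infty\le\kappa^{-2}N^{\theta-1}$.

**Proof.** Put $c=\sin\eta<1/2$ and $F=\kappa^2N^{1-\theta}$. We take $\kappa$ sufficiently small in terms of $\eta$. It suffices to derive a contradiction from
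$$Lv=Z(f-v),\qquad\|v\|_\infty=1,\qquad\|f\|_\infty\le F.\tag{14}$$
We first show that
$$|v_k|\ge\tfrac12\ \text{ for every root }k,\qquad m\le\frac{17\kappa^2}{cH}.\tag{15}$$

*Case $\theta=1$.* For medium and large $i$ we have $|z_i+d_i|\ge d_i+c|z_i|$. For small $i$ the same holds after subtracting $2\kappa^2/H$ from the right side. Taking moduli in $(z_i+d_i)v_i=\sum_ka_{ik}v_k+z_if_i$ shows that $U_i=|v_i|$ satisfies
$$(LU)_i\le|z_i|(F-cU_i)+2\kappa^2/H.\tag{16}$$

Inequality (16) remains true for $U_i=\max\{|v_i|,F/c\}$. Indeed, where the first entry is the larger one, $(LU)_i$ can only decrease. Elsewhere $(LU)_i\le0$ and $F-cU_i=0$.

For this new $U$ we have $LU\le2\kappa^2/H$. Part 2 of Lemma 2 gives $U_k\ge1-2\kappa^2\ge1/2$ at each root. Since $F/c\le1/4$, we have $|v_k|=U_k$ there. Averaging (16) against $\mu$ gives $0\le-cm/4+2\kappa^2/H$. This proves (15).

*Case $\theta=2$.* Now $\mu_i=1/n$ and $F^2=\kappa^4/H$. Put $Q=v^*Lv/n$ and $t_i=\operatorname{Re}\big(e^{-j\varphi}\bar v_i(Lv)_i\big)$, so that $\sum_i\mu_it_i\ge cQ$. For large $i$, (14) gives $|v_i|\le F+\kappa|(Lv)_i|$. By (14), (a) and Young's inequality,
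$$t_i\le\begin{cases}2\kappa^2/H,&i\text{ small},\\[2pt]-\frac c2|z_i||v_i|^2+F^2/(2c\kappa),&i\text{ medium},\\[2pt]2\kappa|(Lv)_i|^2+F^2/(4\kappa),&i\text{ large}.\end{cases}$$
The eigenvalues of $L$ lie in $[0,2]$, so $\sum_i\mu_i|(Lv)_i|^2\le2Q$. For $\kappa\le c/8$, summation gives
$$Q+\sum_{i\text{ medium}}\mu_i|z_i||v_i|^2\le\frac{4\kappa^2}{cH}.$$
Part 4 of Lemma 2 yields $(\operatorname{osc}v)^2\le8\kappa^2/c\le1/4$, so all $|v_i|\ge1/2$. No index is large, because a large index has $|v_i|\le F+2\kappa$. The last display now gives (15).

*Conclusion.* By (15), $m\le1/H$, so (b) applies. By (14), $\sum_l\mu_l|(Lv)_l|\le2m$. Part 3 of Lemma 2 then gives $|v_i-v_k|\le4Hm\le68\kappa^2/c$ for roots $i,k$. Since $\mu^TL=0$,
$$v_k\sum_i\mu_iz_i=\sum_i\mu_iz_i(f_i+v_k-v_i).$$
Therefore $\eta m/2\le m(\kappa^2+68\kappa^2/c)$. As $m>0$, this is false for small $\kappa$. ∎

### 4.3. Construction of the protocol

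**Proof of Theorem 1(ii).** Constants and $o(1)$ terms below may depend on $\mathcal A,\bar\tau,\epsilon,b$. They are uniform in the graph and in the individual orders and delays.

*Step 1: parameters.* Put $X=E+\epsilon/2$ and $q=1+\max\mathcal A$. Choose an integer $p$ with
$$p\Big(1-\frac X{E+\epsilon}\Big)\ge q+3+b.\tag{17}$$
Choose $\delta\in(0,1/4)$ so small that, with $\theta'=\theta-\delta$ and $B=\theta+2\delta$,
$$\frac B{\theta'}\,e^{W(1/\theta'-1/\theta)}E+\delta\le X.$$
Choose a finite set $\mathcal F=\{\beta_0>\dots>\beta_\nu\}\subset\mathcal A$ that contains both extreme points of $\mathcal A$ and has distance at most $\delta/(4X)$ from every point of $\mathcal A$. Define
$$\xi_{-1}=0,\qquad\xi_0=B/\theta',\qquad\xi_k=\xi_{k-1}+\min\{B,\gamma_k\xi_{k-1}\}/\theta'\quad(k\ge1).$$

If $\xi_{k-1}\le M\zeta_{k-1}$ with $M\ge B/\theta'$, then
$$\xi_k\le M\big(\zeta_{k-1}+\min\{1,\gamma_k\zeta_{k-1}/\theta'\}\big)\le M\big(1+\gamma_k(1/\theta'-1/\theta)\big)\zeta_k.$$
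Induction and the choice of $\delta$ give $\xi_\nu+\delta\le X$.

*Step 2: the gain profile.* Define
$$\Psi_0(\xi)=\begin{cases}-\delta,&\xi\le0,\\\theta+\delta-\theta'(\xi_k-\xi)-\beta_k\xi,&\xi_{k-1}<\xi\le\xi_k,\quad0\le k\le\nu,\\\Psi_0(\xi_\nu)+p(\xi-\xi_\nu),&\xi>\xi_\nu,\end{cases}$$
and $g^0_\alpha(\xi)=\Psi_0(\xi)+\alpha\xi$. The only discontinuities of $\Psi_0$ are upward jumps of size $(\gamma_k\xi_{k-1}-B)_+$ at the points $\xi_{k-1}$, $k\ge1$.

We claim that the truncation of $g^0_{\beta_l}$ to the interval $J=[-\delta,\theta+\delta]$ is nondecreasing and $\theta'$-Lipschitz, for each $l$.

- For $\xi\le0$ we have $g^0_{\beta_l}\le-\delta$. For $\xi\ge\xi_l$ the function increases from $\theta+\delta$. The truncation is constant on both ranges.
- On $(\xi_{k-1},\xi_k]$ with $k\le l$, the slope is $\sigma=\theta'-(\beta_k-\beta_l)\le\theta'$. Since $\theta'\xi_k\ge B$, we have $g^0_{\beta_l}(\xi)+\delta\le\sigma\xi$ there. So the truncation is constant if $\sigma\le0$.
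- If there is a jump at $\xi_{k-1}$ with $k\le l$, the right limit of $g^0_{\beta_k}$ is $-\delta$. Both one-sided limits of $g^0_{\beta_l}$ are then at most $-\delta$, so the truncation is continuous there.

This proves the claim.

Let $\Psi$ be the convolution of $\Psi_0$ with an even smooth probability density supported in $[-\delta/8,\delta/8]$. Then $g_\alpha(\xi)=\Psi(\xi)+\alpha\xi$ is the convolution of $g_\alpha^0$ with the same density. For $0\le\alpha\le\beta_0$ and $\xi\le\xi_0$ we have $g^0_\alpha(\xi)\le-\delta+\theta'\xi_+$. Together with the last line in the definition of $\Psi_0$, this gives
$$g_\alpha(\xi)\le\theta'\xi_+-3\delta/4\qquad(\xi\le\theta/\theta',\ 0\le\alpha\le\beta_0),\tag{18}$$
$$g_\alpha(\xi)\ge\theta+\delta+p(\xi-X)\qquad(\xi\ge X,\ \alpha\in\mathcal A).\tag{19}$$

We next show that, for $\alpha\in\mathcal A$,
$$-\frac\delta4\le g_\alpha(\xi)\le\theta+\frac\delta4\quad\Longrightarrow\quad\xi>\frac\delta8\ \text{ and }\ -\frac\delta4\le g_\alpha'(\xi)\le\theta-\frac{3\delta}4.\tag{20}$$
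By (18) and (19), the hypothesis forces $\delta/8<\xi<X$. The point $\beta\in\mathcal F$ nearest to $\alpha$ therefore satisfies $g_\beta(\xi)\in[-\delta/2,\theta+\delta/2]$.

On $[\xi-\delta/8,\xi+\delta/8]$ the truncation of $g^0_\beta$ varies by less than $\delta/2$. If it touched an endpoint of $J$, then $g^0_\beta$ would stay below $-\delta/2$ or above $\theta+\delta/2$ on this whole interval. This is incompatible with the value of its average $g_\beta(\xi)$. Hence $g^0_\beta$ equals its truncation there, and $0\le g'_\beta(\xi)\le\theta'$. Since $|\alpha-\beta|\le\delta/4$, (20) follows.

*Step 3: the hypotheses of Lemma 4.* Put $\eta=\delta/20$, and let $K$ be the filter given by Lemma 1. Consider the region
$$\Omega=\{s\ne0:\ \operatorname{Re}s\ge-\eta\min\{1,|s|\}\},$$
which contains no zero or pole of $K$. For $s=N^{-\xi}e^{jy}\in\Omega$ we have $|y|\le\pi/2+2\eta$, and hence
$$(1-\delta/4)|y|\le\pi/2-5\eta.\tag{21}$$
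By (1),
$$z_i(s)=N^{-g_{\alpha_i}(\xi)}\exp\big(jy\,g'_{\alpha_i}(\xi)+s\tau_i+\Delta(s)\big),\qquad|\Delta(s)|\le\eta/2.\tag{22}$$
Also $|e^{s\tau_i}|\ge e^{-\eta\bar\tau}$ on $\Omega$. Let $N$ be large.

To verify (a), note first that $i$ is large if $g_{\alpha_i}(\xi)<-\delta/4$. If $g_{\alpha_i}(\xi)>\theta+\delta/4$, then $|s|\le1/N$ by (18), and $i$ is small. Thus (20) applies to every medium $i$, and in particular $|s\tau_i|\le\eta/2$ for such $i$. Take $\varphi=(\theta-1)(1-\delta/2)y$. By (20), both $|\varphi|$ and $|yg'_{\alpha_i}(\xi)-\varphi|$ are at most $(1-\delta/4)|y|$. Now (21) and (22) give (a).

To verify (b), suppose that $m\le1/H$, where $H=N^\theta$. Some root then has $|z_i|\le N^{-\theta}$, so $g_{\alpha_i}(\xi)\ge\theta-\delta/4$. By (18), $|s|\le N^{-\theta/\theta'}$.

Let $\alpha_*$ be the least order of a root. Up to a common factor, which does not affect the inequality to be proved, the numbers $z_i$ at the roots are
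$$\tilde z_i=s^{\alpha_i-\alpha_*}(1+o(1)).$$
Part 1 of Lemma 2 gives $\tilde m:=\sum_i\mu_i|\tilde z_i|\ge1/(3H)$. The roots with $\alpha_i-\alpha_*>\theta-\delta/2$ contribute at most
$$2N^{-\theta(\theta-\delta/2)/\theta'}=o(1/H)$$
to this sum. For the other roots, $\arg\tilde z_i$ differs from $(\theta-\delta/2)y/2$ by at most $(1-\delta/4)|y|+o(1)\le\pi/2-2\eta$. Therefore
$$\Big|\sum_i\mu_i\tilde z_i\Big|\ge(\sin2\eta-o(1))\,\tilde m\ge\eta\tilde m,$$
which proves (b).

By Lemma 4, the matrix $S$ in (5) is holomorphic near each point of $\Omega$, and
$$\|S(s)\|_\infty\le CN\qquad(s\in\Omega).\tag{23}$$

*Step 4: the time response.* We have $LS=Z(I-S)$. For $|s|\le N^{-X}$, (19) and (22) give $\|Z\|_\infty\le C(N^X|s|)^p$. Part 2 of Lemma 2 and (23) then imply
$$\operatorname{osc}(S(s)v)\le CN^3(N^X|s|)^p\|v\|_\infty.\tag{24}$$
For $|s|\ge N^{-X}$, (24) follows directly from (23).

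For $|s|\ge1$, (18) with $\alpha=0$ shows that $|K(s)|\le C$. Put $a=\min\{1,\min\mathcal A\}$. Since $S-I=-Z^{-1}LS$,
$$\|S(s)-I\|_\infty\le CN|s|^{-a}\qquad(s\in\Omega,\ |s|\ge1).\tag{25}$$

Subtracting a common constant from all states, we may assume $\|x(0)\|_\infty\le R$. Then $\|\hat f\|_\infty\le CR|s|^{-q}$ for $|s|\le1$, and $\|\hat f-x(0)/s\|_\infty\le CR|s|^{-1-a}$ for $|s|\ge1$.

For two agents $i,k$, put
$$Y(s)=\hat x_i(s)-\hat x_k(s)-\big(x_i(0)-x_k(0)\big)\frac{s^{p-1}}{(s+1)^p}.$$
The last fraction is the transform of a fixed polynomial times $e^{-t}$. By (23)–(25), $Y$ extends to $\Omega$ with
$$|Y(s)|\le CRN^{3+pX}|s|^{p-q}\quad(|s|\le1),\qquad|Y(s)|\le CRN|s|^{-1-a}\quad(|s|\ge1).$$

Since $p>q$ and $a>0$, the inversion contour can be moved to the boundary of $\Omega$. This boundary consists of two unit segments on which $\operatorname{Re}s=-\eta|s|$ and two half-lines on which $\operatorname{Re}s=-\eta$. We obtain
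$$\operatorname{osc}x(t)\le CR\big(N^{3+pX}t^{q-1-p}+Ne^{-\eta t}\big).$$
For $t\ge N^{E+\epsilon}$ we have $N\le t$ and $N^X\le t^{X/(E+\epsilon)}$. By (17), the right side is at most $C'Rt^{-b-1}$, which is at most $Rt^{-b}$ for large $N$. This proves (ii) and completes the proof of Theorem 1. ∎

### 4.4. Consequences

**Corollary 1.** If $\mathcal A$ is finite, then $E_\theta(\mathcal A)$ is obtained by applying (6) to $\mathcal A$ itself. In particular, for the compounded orders $\{\alpha,1\}$ with $0<\alpha\le1$,
$$T_1(N)=N^{2-\alpha+o(1)},\qquad T_2(N)=N^{(3-\alpha)/2+o(1)}.$$

**Proof.** The map $M_\gamma(\zeta)=\zeta+\min\{1,\gamma\zeta/\theta\}$ is increasing. It satisfies $M_\gamma(\zeta)\ge\zeta$ and $M_{\gamma'}(M_\gamma(\zeta))\ge M_{\gamma+\gamma'}(\zeta)$. Hence adding a point to $\mathcal F$ cannot decrease the final value in (6). ∎

**Corollary 2.** If $\mathcal A\subset(0,\infty)$ is a compact interval of length $W$, then
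$$T_1(N)=N^{\,e^W+o(1)},\qquad T_2(N)=N^{\,e^{W/2}+o(1)}.$$

**Proof.** By (7), $E_\theta(\mathcal A)\le e^{W/\theta}$. On a sufficiently fine uniform grid, the minimum in (6) is always its second entry. Then $\zeta_\nu=(1+W/(\theta\nu))^\nu$, which tends to $e^{W/\theta}$. ∎

**Corollary 3.** Give each connected undirected graph on $n$ nodes the Metropolis weights $a_{ik}=1/\max\{\deg i,\deg k\}$ on its edges. The optimal worst-case consensus time of (3), (4) over these graphs is $n^{E_2(\mathcal A)+o(1)}$.

**Proof.** These weights have $d_i\le1$ and hitting times at most $6n^2$ ([14]; see also [5, proof of Lemma 2.2]). All these graphs therefore belong to $\mathcal L_2(3n)$, and the ring $L_{2,n}$ is one of them. Apply both parts of Theorem 1. ∎

**Remark 1.** Part (ii) also tolerates unknown actuator dynamics. Fix $M\ge1$, and let the control input of agent $i$ pass through a real rational filter $Q_i$ with zero initial state. Assume $|Q_i|\le M$ on $\operatorname{Re}s\ge-1/M$ and $Q_i(0)\ge1/M$. The proof used only two properties of $e^{-s\tau_i}$: it is bounded on $\Omega$, and it converges uniformly, as $s\to0$, to a positive number bounded away from zero. If $\delta$ is chosen so that $\eta\le1/M$, then $Q_i(s)e^{-s\tau_i}$ has both properties. By (23), the zeros of the $Q_i$ are removable singularities of $S$. Hence (ii) holds with the same exponent.

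**Remark 2.** The delay criterion of [4, Theorem 1] has not been used, and it needs correction on general digraphs. For order one, unit gain and unit degrees, it allows every delay below $\pi/4$. The ring $L_{1,3}$ has eigenvalues $\sqrt3e^{\pm j\pi/6}$, so it loses consensus already at the common delay $\pi/(3\sqrt3)<\pi/4$.

## 5. Examples

The following exponents are obtained from Corollaries 1 and 2.

| Admissible orders | Directed, $E_1$ | Undirected, $E_2$ |
|---|---|---|
| any single order | $1$ | $1$ |
| $\{0.9,1\}$, as in [4] | $1.1$ | $1.05$ |
| $\{1,2\}$ | $2$ | $3/2$ |
| $[1,2]$ | $e$ | $\sqrt e$ |
| $\{1,\dots,m\}$, $m\ge3$ | $m$ | $m-3/4$ |
| $[1,m]$ | $e^{m-1}$ | $e^{(m-1)/2}$ |

The last two rows show the cost of fractional orders. The exponent grows linearly in $m$ when only integer orders can occur. It grows exponentially when the intermediate orders can occur as well.

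Next consider a constant gain $K=\gamma$ on the ring, with the orders $\{\alpha,1\}$ and $\alpha<1$. If the consensus time is finite, the argument for (10) gives $|\gamma|\le N^{o(1)}$. Without delay, the first mode of order-one agents has modulus $\exp(-\gamma t\operatorname{Re}\lambda_1)$, and $\operatorname{Re}\lambda_1=O(N^{-2})$. The first mode of order-$\alpha$ agents is a fixed entire function of $\gamma\lambda_1t^\alpha$ with value one at zero. Every proportional protocol therefore needs time at least
$$N^{\max\{2,\theta/\alpha\}-o(1)}.$$
For $\alpha=0.2$ on the undirected ring, this exponent is $10$, whereas the optimal exponent is $1.4$.

The optimal profile in this example has a simple form. Ignoring the margin $\delta$, the filter behaves like $s^{1-\theta}$ for $N^{-1}\le|s|\le1$, and like $N^{\alpha-1}s^{\alpha-\theta}$ for $N^{-E}\le|s|\le N^{-1}$. At lower frequencies it acts as a chain of integrators.

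## 6. Conclusions

We have determined the exponent of the optimal worst-case consensus time for agents of unknown heterogeneous orders, with bounded uncertain input delays, on fixed topologies, under a common linear time-invariant protocol. Every compact set of positive orders can be handled, and its cost is given by recursion (6). Rings attain the worst exponent, and filters of logarithmic degree come arbitrarily close to it.

The result is asymptotic. It does not determine the factor $N^{o(1)}$, and it gives no bound on the overshoot that is uniform in $N$. The lower bound does not cover adaptive or nonlinear protocols, absolute measurements, or the exchange of controller states. Whether adaptation can remove the cost of order uncertainty is left for further work.

## References

[1] I. Podlubny, *Fractional Differential Equations*, Academic Press, 1999.

[2] R. Olfati-Saber, R. M. Murray, Consensus problems in networks of agents with switching topology and time-delays, *IEEE Trans. Automat. Control* 49 (2004).

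[3] Y. Cao, Y. Li, W. Ren, Y. Chen, Distributed coordination of networked fractional-order systems, *IEEE Trans. Syst. Man Cybern. B* 40 (2010).

[4] H.-Y. Yang, L. Guo, X.-L. Zhu, K.-C. Cao, Coordination control of heterogeneous compounded-order multi-agent systems with communication delays, arXiv:1302.3969.

[5] A. Olshevsky, Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control, arXiv:1411.4186.

[6] E. Tegling, B. Bamieh, H. Sandberg, Scale fragilities in localized consensus dynamics, arXiv:2203.11708.

[7] J. Hansson, E. Tegling, Compositional design for time-varying and nonlinear coordination, arXiv:2504.07226.

[8] D. Nojavanzadeh, Z. Liu, A. Saberi, A. A. Stoorvogel, Scale-free protocol design for output synchronization of heterogeneous multi-agent subject to unknown, non-uniform and arbitrarily large input delays, arXiv:2004.13014.

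[9] J. B. Hoagg, D. S. Bernstein, Direct adaptive stabilization of minimum-phase systems with bounded relative degree, *IEEE Trans. Automat. Control* 52 (2007).

[10] A. Tannenbaum, Feedback stabilization of linear dynamical plants with uncertainty in the gain factor, *Int. J. Control* 32 (1980).

[11] A. Oustaloup, F. Levron, B. Mathieu, F. M. Nanot, Frequency-band complex noninteger differentiator: characterization and synthesis, *IEEE Trans. Circuits Syst. I* 47 (2000).

[12] I. Lestas, G. Vinnicombe, Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems, *IEEE Trans. Automat. Control* 51 (2006).

[13] D. Aldous, J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, monograph, 2002.

[14] Y. Nonaka, H. Ono, K. Sadakane, M. Yamashita, The hitting and cover times of Metropolis walks, *Theoret. Comput. Sci.* 411 (2010).
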